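# How Many Null Space Steps Are Enough? Sharp Orders of Convergence for a Null Space Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local methods for equality constrained optimization that take $p\ge2$ null space steps, with one quasi-Newton matrix, for each range space step. The problems have Lipschitz second derivatives and a regular solution. We show by example that, with two or more constraints, no choice of $p$ and no secant update along the null steps can guarantee quadratic convergence. For the BFGS or DFP update along the last null step, with $n\ge3$ variables, $m\ge1$ constraints and $\nu=n-m\ge1$, the worst-case R-order $R$ satisfies $1/\log_2R=1+\theta\nu/\log_2(p\nu)$. Here $\theta$ lies between two positive absolute constants and tends to 1 as $\nu\to\infty$. If $\nu\ge2$, the worst-case Q-order of this method is one for every $p$.

## 1 Introduction

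We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $1\le m<n$. Put $\nu=n-m$. Let $g=\nabla f$, let the columns of $A(x)$ be the constraint gradients, and let the columns of $Z(x)$ be an orthonormal basis of the null space of $A(x)^T$. A subscript $k$ denotes evaluation at the iterate $x_k$.

The two sided reduced Hessian method moves from $x_k$ by the sum of a range space step and a null space step,

$$v_k=-(A_k^T)^+c_k,\qquad h_k=-Z_kH_kZ_k^Tg_k, \tag{1.2}$$

where the $\nu\times\nu$ matrix $H_k$ approximates the inverse of the reduced Hessian of the Lagrangian. Its convergence is two step Q-superlinear under standard conditions (Nocedal and Overton (1985)). The examples of Byrd (1985) and Yuan (1985) show that it need not be one step Q-superlinear.

Yuan (2001) pointed out an imbalance in (1.2): $v_k$ is a Newton step, whereas $h_k$ is a slower quasi-Newton step. He proposed taking more null steps than range steps. He proved that a second null step with the same matrix gives one step Q-superlinear convergence, assuming that the matrices are accurate enough. No updating formula is specified there.

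This paper determines how much of the imbalance can be removed by taking $p$ null steps. With $e_k=\|x_k-x^*\|$, the R-order of a run is $\liminf_k(-\log e_k)^{1/k}$. Balance with the Newton step would mean R-order 2. For problems with Lipschitz second derivatives and a regular solution we prove the following.

* If $m\ge2$, then every secant rule (defined in Section 2) has R-order at most $2(7/8)^{1/(\lceil\log_2p\rceil+3)}$ on some problem.
* Suppose that $H_k$ is updated along the last null step by BFGS, DFP or a convex combination of the two. If $n\ge3$, the worst-case R-order $R$ satisfies
$$\frac1{\log_2R}=1+\theta\,\frac{\nu}{\log_2(p\nu)}, \tag{1.3}$$
with $\theta$ as in the abstract. The left side is the number of iterations needed to double the number of correct digits.
* For these updates and $\nu\ge2$, the ratio $e_{k+1}/e_k$ tends to zero, but it can do so arbitrarily slowly, whatever $p$ is.

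In particular $R=1+(1+o(1))\ln\nu/\nu$ for $p=2$, and for fixed $\nu$ the gap $2-R$ closes only like $1/\log p$. The restriction $n\ge3$ is necessary.

The closest earlier results on orders concern problems without constraints. With exact line searches, Burmeister (1973) proved $n$-step quadratic convergence of DFP, and Schuller (1974) obtained an order of secant type under a linear independence condition on the steps. Griewank, Schlenkrich and Walther (2006) reached the positive root of $t^n(t-1)=1$ without such a condition, for a rank one formula that uses derivative information. Yuan (1984) showed that the infimum of the Q-orders of variable metric methods is one, and Liu, Li and Wen (2026) showed that BFGS with exact line searches attains it. Kolda, O'Leary and Nazareth (1998) studied skipped updates with exact line searches. Taking the secant pair from a pure null step goes back to Coleman and Conn (1984). Our analysis uses neither line searches nor independence of the steps. We know of no earlier bounds for the iteration with $p$ null steps that are sharp in $p$ or $\nu$.

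Section 2 states the algorithm and proves the guaranteed order. Section 3 gives the examples and derives (1.3).

## 2 The Algorithm and Its Convergence

Let $F(x)=Z(x)Z(x)^Tg(x)$ be the projected gradient, and fix $p\ge2$.

**Algorithm 2.1** *Given $x_k$ and $H_k$, put $x_{k,0}=x_k$ and write $g_{k,i}=Z_k^TF(x_{k,i})$, $s_{k,i}=-H_kg_{k,i}$. Compute*

$$x_{k,1}=x_k+v_k+Z_ks_{k,0},\qquad x_{k,i+1}=x_{k,i}+Z_ks_{k,i}\quad(1\le i<p).$$

*Set $x_{k+1}=x_{k,p}$ and choose $H_{k+1}$.*

For $p=2$ this is the iteration of Yuan (2001). The steps with $1\le i<p$ are pure null steps. They provide secant pairs $s_{k,i}$, $y_{k,i}=g_{k,i+1}-g_{k,i}$ at no extra cost.

A *secant rule* is any deterministic way of choosing $H_{k+1}$, from the function values and first derivatives at the points visited so far, with two properties:

* If $s_{k,i}=0$ for all $1\le i<p$, then $H_{k+1}=H_k$.
* If $s_{k,i}^Ty_{k,i}>0$ for all $1\le i<p$, then $H_{k+1}y_{k,i}=s_{k,i}$ for at least one of these $i$.

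Such a rule may use all the pairs and unlimited memory.

In this section we study one family of secant rules. Fix $\phi\in[0,1]$, and let $s=s_{k,p-1}$, $y=y_{k,p-1}$, $H=H_k$. If $s^Ty>0$, set

$$H_{k+1}=(1-\phi)\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\phi\Big(H-\frac{Hyy^TH}{y^THy}\Big)+\frac{ss^T}{s^Ty}. \tag{2.1}$$

Otherwise keep $H_k$. The matrix $H_0$ is symmetric. BFGS is $\phi=0$ and DFP is $\phi=1$.

**Assumption 2.2** *The functions $f$ and $c$ have Lipschitz second derivatives near a KKT point $x^*$, and $A(x^*)$ has full column rank. The basis $Z(x)$ is Lipschitz near $x^*$. With $Z^*=Z(x^*)$, and $W^*$ the Hessian of the Lagrangian at $x^*$, the matrix $G=Z^{*T}W^*Z^*$ is positive definite.*

Define

$$r_{k,i}=G^{-1/2}g_{k,i},\qquad E_k=I-G^{1/2}H_kG^{1/2}.$$

We call a run *local* if $x_k\to x^*$ and $\|E_k\|\le1/4$ for all large $k$. Runs that reach $x^*$ have infinite order and are ignored. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Assumption 2.2 and the update (2.1) are in force throughout this section.

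**Lemma 2.3** *There is a constant matrix $K$ such that, if $e_k$ is small and $\|E_k\|\le1/4$, then*

$$e_k\asymp\|r_{k,0}\|+\|c_k\|, \tag{2.2}$$
$$r_{k,1}=E_kr_{k,0}+Kc_k+O(e_k^2), \tag{2.3}$$
$$r_{k,i+1}=E_kr_{k,i}+O(e_k\|r_{k,i}\|)\qquad(1\le i<p), \tag{2.4}$$
$$r_{k+1,0}=r_{k,p}+O(e_k\|r_{k,p}\|),\qquad c_{k+1}=O(e_k^2). \tag{2.5}$$

**Proof** The map $F$ has a Lipschitz derivative near $x^*$. Since $F=ZZ^T(g-A\lambda^*)$, where $\lambda^*$ is the multiplier, we have $F(x^*)=0$ and $F'(x^*)=Z^*Z^{*T}W^*$. Thus $(Z^{*T}F,c)$ has a nonsingular Jacobian at $x^*$, which gives (2.2).

All the points $x_{k,i}$ lie within $O(e_k)$ of $x^*$. For any two of them,

$$Z_k^T\big(F(x')-F(x)\big)=Z^{*T}W^*(x'-x)+O(e_k\|x'-x\|). \tag{2.6}$$

This gives (2.3) and (2.4). Finally, (2.5) follows from $g_{k,p}=Z_k^TZ_{k+1}g_{k+1,0}$, from $Z_k^TZ_{k+1}=I+O(e_k)$, and from $c_k+A_k^T(x_{k+1}-x_k)=0$. **QED**

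For a unit vector $z$, put $P=I-zz^T$ and

$$T(E,z)=PEP+\phi\,\frac{PEzz^TEP}{1-z^TEz}. \tag{2.7}$$

**Lemma 2.4** *Under the conditions of Lemma 2.3, if $r_{k,p-1}=0$ then $E_{k+1}=E_k$. Otherwise*

$$E_{k+1}=T(E_k,z_k)+O(e_k),\qquad z_k=\frac{(I-E_k)r_{k,p-1}}{\|(I-E_k)r_{k,p-1}\|}. \tag{2.8}$$

*Moreover, if $E$ is symmetric and $\|E\|\le1/4$, then $T(E,z)=PEM$ with $\|M\|\le4/3$, and*

$$\|T(E,z)\|_F^2\le\|E\|_F^2-\|Ez\|^2. \tag{2.9}$$

**Proof** The first claim holds because $s=0$. Formula (2.1) is invariant under the change $(s,y,H)\to(G^{1/2}s,G^{-1/2}y,G^{1/2}HG^{1/2})$ and under a common scaling of $s$ and $y$. By (2.6) we may therefore take $s=z_k$, $y=z_k+O(e_k)$ and $H=I-E_k$. For $y=s=z_k$, substitution gives $I-H_{k+1}=T(E_k,z_k)$. The formula is smooth in $y$, so (2.8) follows.

Put $\gamma=z^TEz$ and $w=PEz$. We can take $M=(I+\phi zz^TE/(1-\gamma))P$. Further,

$$\|E\|_F^2=\|PEP\|_F^2+2\|w\|^2+\gamma^2,\qquad \|T\|_F^2\le\|PEP\|_F^2+\big(\tfrac23+\tfrac19\big)\|w\|^2.$$

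Since $\|Ez\|^2=\|w\|^2+\gamma^2$, this proves (2.9). **QED**

The next lemma uses the bounded deterioration argument of Broyden, Dennis and Moré (1973).

**Lemma 2.5** *Every run with $e_0$ and $\|E_0\|$ sufficiently small is local. Every local run satisfies $r_{k,p}=o(e_k)$ and $e_{k+1}=o(e_k)$.*

**Proof** Let $b_k=\|r_{k,0}\|+(1+\|K\|)\|c_k\|$, so that $b_k\asymp e_k$. While $e_k$ is small and $\|E_k\|\le1/4$, Lemma 2.3 gives $b_{k+1}\le b_k/2$, and Lemma 2.4 gives $\|E_{k+1}\|_F\le\|E_k\|_F+O(e_k)$. The first claim follows by induction.

In a local run we therefore have $\sum e_k<\infty$. Summing (2.9) shows that $\sum\|E_kz_k\|^2<\infty$ over the iterations with $r_{k,p-1}\ne0$. In these iterations $\|E_kr_{k,p-1}\|\le\frac53\|E_kz_k\|\,\|r_{k,p-1}\|$, and in the others $r_{k,p}=0$. Now (2.4), (2.5) and (2.2) give the result. **QED**

To obtain an order, we show that slow null steps force a decrease of the quantity

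$$\Phi(E,\tau)=\det(\tau^2I+E^2)^{1/2}.$$

Put $\Lambda_k(\tau)=\Phi(E_k,\tau)/\Phi(E_{k+1},\tau)$, and define

$$\begin{aligned}
&a_k=e_k,&&\alpha=1,&&\beta=p-2&&\text{if }p\ge3,\\
&a_k=\|r_{k,0}\|+\|c_k\|^{1/\sqrt2},&&\alpha=\sqrt2-1,&&\beta=1&&\text{if }p=2.
\end{aligned}$$

In both cases $e_k=O(a_k)$, and $a_{k+1}=o(a_k)$ in a local run by (2.5) and Lemma 2.5.

**Lemma 2.6** *For each local run there is $C\ge1$ such that, for all large $k$ and all $\tau\ge a_k^\alpha$,*

$$\Lambda_k(\tau)\ge1/C,\qquad a_{k+1}\le Ca_k\max\{a_k,\ (\tau\Lambda_k(\tau))^\beta\}. \tag{2.10}$$

**Proof** We drop the index $k$ from $E$, $z$, $r$ and $\Lambda$. Note that $\tau\ge e_k$ for large $k$. Put $S=\tau^2I+E^2$.

Suppose first that $r_{p-1}\neq0$. By Lemma 2.4, $E_{k+1}=PEM+O(\tau)$. Writing $E_{k+1}^2=E_{k+1}E_{k+1}^T$, we get

$$\tau^2I+E_{k+1}^2\preceq O(1)\,(\tau^2I+PE^2P).$$

Cramer's rule, in an orthonormal basis containing $z$, gives

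$$\det(\tau^2I+PE^2P)=\tau^2(z^TS^{-1}z)\det S.$$

Hence $1/\Lambda=O(\|\tau S^{-1/2}z\|)$. As $\|\tau S^{-1/2}\|\le1$, this proves the first inequality in (2.10).

Write $r_{p-1}=Er_{p-2}+\xi$. The matrices $E$ and $S$ commute and $\|S^{-1/2}E\|\le1$, so

$$\|\tau S^{-1/2}z\|\le\frac53\cdot\frac{\tau\|r_{p-2}\|+\|\xi\|}{\|r_{p-1}\|}.$$

Therefore

$$\|r_{p-1}\|=O\big(\Lambda\,(\tau\|r_{p-2}\|+\|\xi\|)\big). \tag{2.11}$$

If $r_{p-1}=0$, then $\Lambda=1$ and (2.11) is trivial. Put $\sigma=\tau\Lambda$, and note that $\tau=O(\sigma)$.

Let $p=2$. By (2.3), $\xi=O(a_k^{\sqrt2})=O(\tau a_k)$, so $r_1=O(\sigma a_k)$. By (2.4) and (2.5),

$$a_{k+1}=O(\|r_1\|+e_k^{\sqrt2})=O(\sigma a_k).$$

Let $p\ge3$. If $r_{p-1}=0$, then $e_{k+1}=O(e_k^2)$. Otherwise $r_1,\dots,r_{p-1}$ are all nonzero by (2.4), and we put $\rho_i=\|r_{i+1}\|/\|r_i\|$. Here $\xi=O(e_k\|r_{p-2}\|)$, so (2.11) gives $\rho_{p-2}=O(\sigma)$. For $1\le i\le p-3$, the symmetry of $E$ and (2.4) give

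$$\|r_{i+1}\|^2=r_i^TEr_{i+1}+O(e_k\|r_i\|\|r_{i+1}\|)\le\|r_i\|\|r_{i+2}\|+O(e_k\|r_i\|\|r_{i+1}\|).$$

That is, $\rho_i\le\rho_{i+1}+O(e_k)$. So $\rho_1,\dots,\rho_{p-2}$ are all $O(\sigma)$, and $e_{k+1}=O(\sigma^{p-2}e_k+e_k^2)$. **QED**

**Theorem 2.7** *Let $q=\sqrt2-1$ if $p=2$ and $q=p-2$ if $p\ge3$. Let $t>1$ solve $t^\nu(t-1)=q$. Under Assumption 2.2, every local run with the update (2.1) has R-order at least $R_0$, where*

$$\frac1{\log_2R_0}=1+\frac1{\log_2t}. \tag{2.12}$$

**Proof** Note that $q=\alpha\beta$. Fix $\bar q\in(0,q)$, and let $\bar t>1$ solve $\bar t^{\,\nu}(\bar t-1)=\bar q$. Choose $k_0$ so that, for $k\ge k_0$, (2.10) holds, $a_k$ decreases, and

$$a_k^\alpha\le\tfrac12,\qquad C^\nu a_k\le\tfrac12,\qquad C^{1+\beta}a_k\le1,\qquad Ca_k^q\le a_k^{\bar q}.$$

Call an index $k\ge k_0$ *fast* if $a_{k+1}\le Ca_k^2$, and *slow* otherwise. For every $\tau\ge a_k^\alpha$ we have

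$$\frac{a_{k+1}}{a_k}\le\Lambda_k(\tau)^\beta\ \ (k\text{ fast}),\qquad \frac{a_{k+1}}{a_k}\le C\tau^\beta\Lambda_k(\tau)^\beta\ \ (k\text{ slow}). \tag{2.13}$$

Let $k_1<k_2<\cdots$ be the slow indices, and suppose that $k_j$ exists for some $j>\nu$. Put $\bar\tau=a_{k_{j-\nu}}^\alpha$ and $\tau_k=\max\{a_k^\alpha,\bar\tau\}$. These numbers do not increase with $k$. The function $\Phi$ increases with $\tau$, and $\tau_k^\nu\le\Phi(E,\tau_k)\le1$ when $\|E\|\le1/4$. Hence

$$\prod_{k=k_1}^{k_j}\Lambda_k(\tau_k)\le\frac{\Phi(E_{k_1},\tau_{k_1})}{\Phi(E_{k_j+1},\bar\tau)}\le\bar\tau^{-\nu}.$$

Multiply the inequalities (2.13) with $\tau=\tau_k$ for $k_1\le k\le k_j$. The last $\nu$ slow indices contribute $C^\nu\bar\tau^{\beta\nu}$, which cancels the factor $\bar\tau^{-\beta\nu}$. We obtain

$$a_{k_j+1}\le C^\nu a_{k_1}\prod_{i=1}^{j-\nu}a_{k_i}^{\bar q}.$$

So the increasing sequence $L_k=-\log_2a_k\ge1$ satisfies

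$$L_{k_{j+1}}\ge1+\bar q\sum_{i=1}^{j-\nu}L_{k_i}$$

whenever $k_{j+1}$ exists. Since $1+\bar q\sum_{i=1}^{j-\nu}\bar t^{\,i-\nu-1}=\bar t^{\,j-\nu}$, induction gives $L_{k_i}\ge\bar t^{\,i-\nu-1}$ for all $i$.

Suppose that $[k_0,k)$ contains $J_s$ slow and $J_f$ fast indices. We have shown that $L_k\ge\bar t^{\,J_s-\nu-1}$. Each fast iteration at least squares $Ca_k\le1/2$, so also $L_k\ge2^{J_f}$. Therefore

$$k-k_0=J_s+J_f\le\nu+1+\Big(1+\frac1{\log_2\bar t}\Big)\log_2L_k.$$

Let $k\to\infty$ and then $\bar q\to q$. **QED**

In two variables, the size of the numerical example of Yuan (2001), a few null steps do remove the imbalance.

**Proposition 2.8** *If $n=2$, $m=1$ and $p\ge5$, every local run has R-order at least 2.*

**Proof** Call iteration $k$ *idle* if $r_{k,1}=0$. If it is not idle, then $E_{k+1}=O(e_k)$. Indeed, if $r_{k,p-1}\ne0$ this follows from (2.8), because $T=0$ when $\nu=1$. Otherwise some nonzero $r_{k,i}$ with $i\ge1$ is followed by zero, and (2.4) gives $E_{k+1}=E_k=O(e_k)$.

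If iteration $k-1$ is idle, then $r_{k,0}=0$, so $e_k\asymp|c_k|$ and $r_{k,1}=Kc_k+O(e_k^2)$. When $K=0$ this gives $e_{k+1}=O(e_k^2)$. When $K\ne0$ it shows that two late consecutive iterations cannot both be idle, so $E_k=O(e_{k-2})$.

In all cases, $e_{k+1}=O\big(e_k(e_{k-2}^4+e_k)\big)$. Multiplying all the $e_k$ by a suitable constant makes the implied constant at most $1/2$. Induction from a large index then gives $e_k=O(\eta^{2^k})$ for some $\eta<1$. **QED**

## 3 Examples

Both examples exploit the same weakness. While the error lies entirely in the range space, the null steps vanish and $H_k$ learns nothing. When a null space error returns, the matrix is out of date.

As is usual for such examples, we construct the run first and fit the functions to it. The visited points are divided into consecutive groups $S_0=\{x_0\},S_1,S_2,\dots$. On $S_l$ the algorithm sees a *model* $(f^l,c^l)$, made of polynomials of degree at most two, with solution $x^l$. The model may depend on the run before $S_l$.

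**Lemma 3.1** *Let the sets $S_l$ be finite, and put $\delta_{l+1}=\frac13\operatorname{dist}(x^l,S_l)>0$. Suppose that $\delta_1$ is sufficiently small and that, uniformly in $l\ge1$:*

*(a) $x^l$ and all points of $S_l$ lie within $O(\delta_l^2)$ of $x^{l-1}$;*

*(b) for $\|x-x^{l-1}\|\le2\delta_l$ and $j=0,1,2$, the $j$-th derivatives of $f^l-f^{l-1}$ and $c^l-c^{l-1}$ are $O(\delta_l^{3-j})$.*

*Then there are $f$ and $c$, with Lipschitz second derivatives, that coincide with $f^l$ and $c^l$ near every point of $S_l$. The points $x^l$ converge to a point $x^*$. The derivatives of $f$ and $c$ at $x^*$, of orders up to two, are the limits of those of $f^l$ and $c^l$ at $x^l$. For $x\in S_l$,*

$$\tfrac23\|x-x^l\|\le\|x-x^*\|\le\tfrac43\|x-x^l\|. \tag{3.1}$$

**Proof** Let $B_l$ and $B_l'$ be the closed balls about $x^{l-1}$ with radii $\delta_l$ and $2\delta_l$. By (a), $\delta_{l+1}=O(\delta_l^2)$ and $B_{l+1}'\subset B_l$. Take a smooth function $\chi$ that equals 1 on the unit ball and 0 outside the ball of radius 2. Put

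$$f=f^0+\sum_{l\ge1}\chi\Big(\frac{x-x^{l-1}}{\delta_l}\Big)(f^l-f^{l-1}),$$

and define $c$ in the same way.

By (b), the series converges uniformly together with its first two derivatives. The third derivative of the $l$-th term is $O(1)$ and vanishes outside $B_l'\setminus B_l$. These shells are disjoint, so the partial sums have uniformly Lipschitz second derivatives, and so does $f$.

We have $f=f^l$ on $B_l\setminus B_{l+1}'$, which contains $S_l$ in its interior (take $B_0=\Re^n$). The $l$-th partial sum equals $f^l$ near $x^l$, which gives the claim about derivatives. Finally, $x^*\in B_{l+1}$ gives (3.1). **QED**

In both examples the first $\nu$ variables span the null space at $x^*$. We obtain $Z(x)$ by projecting their coordinate vectors onto the null space of $A(x)^T$ and applying the Gram–Schmidt process. This basis is Lipschitz near $x^*$. The number $\delta_1$ is as small as we please, and the implied constants depend neither on $\delta_1$ nor on $l$. Thus the starting values can be arbitrarily accurate while the constants of the problem stay bounded.

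**Theorem 3.2** *Let $n>m\ge2$, $p\ge2$ and $N=\lceil\log_2p\rceil$. For every secant rule there are a problem satisfying Assumption 2.2 and a run of Algorithm 2.1 that converges to $x^*$ with R-order at most*

$$(7\cdot2^N)^{1/(N+3)}=2\,(7/8)^{1/(N+3)}. \tag{3.2}$$

*For the update (2.1), this run satisfies $H_k\to G^{-1}$.*

**Proof** First let $n=3$, $m=2$ and $x=(u,w_1,w_2)$. The models are

$$f=\tfrac12Q\psi^2,\qquad\psi=(u-b)-(w_2-\zeta),\qquad c=\begin{pmatrix}w_1+w_1^2+(u-b)^2\\ w_2-\zeta\end{pmatrix}.$$

The solution is $(b,0,\zeta)$, the multiplier is zero, and the reduced Hessian is $Q$. The vector $Z(x)$ is a positive multiple of $(1+2w_1,-2(u-b),0)$, so $F(x)=0$ exactly when $\psi=0$. After any step that satisfies the linearized constraints, the first constraint has the value $(\Delta u)^2+(\Delta w_1)^2$.

The run consists of cycles. At the start $x_k$ of a cycle, the current model satisfies

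$$w_2=\zeta,\qquad |u-b|=\rho>0,\qquad|w_1|\le\rho,\qquad|H_k-1/Q|\le\rho, \tag{3.3}$$

and the next radius in Lemma 3.1 is $\delta\asymp\rho$. Initially $Q=H_0=1$, $b=\zeta=0$ and $x_0=(\rho,0,0)$. Each cycle contributes two groups.

*First group.* The $u$ component of $v_k$ is $O(\rho^2)$, so $x_{k,1}=(b',w_1',\zeta)$ with $b'=b+O(\rho^2)$. Since $|\Delta u|\asymp\rho$ and $\Delta w_1=O(\rho)$, we have $w_1'\asymp\rho^2$.

Starting at this point, use the model with $b$ replaced by $b'$ and $Q$ replaced by $Q'=1/H_k-\delta$. Condition (b) of Lemma 3.1 holds. Now $\psi=0$ at $x_{k,1}$, so the remaining null steps vanish and the matrix keeps the value $H=H_k$.

The next $N$ iterations are Newton steps for $w_1+w_1^2=0$, and they do not change $H$ either. We end the group there. The next radius is $\varepsilon\asymp\delta^{2^{N+1}}$.

*Second group.* Add $\varepsilon^3$ to both $b'$ and $\zeta$. This leaves $f$ unchanged and satisfies (b). The next iteration starts from the old data. It produces $w_1\asymp\varepsilon^2$ and $\psi=0$, and $H$ is again unchanged.

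In the iteration after that, the first null step is zero. The range step changes $w_2$ by $\varepsilon^3$ and $u$ by $O(\varepsilon^5)$. Let $\psi_i$ be the value of $\psi$ at the $i$-th point of this iteration. Then $|\psi_1|\asymp\varepsilon^3$, and for $i\ge1$ the number $\psi_i$ is the error in $u$.

At all these points $Z$ makes an angle $O(\varepsilon^3)$ with the $u$ axis. The reduced gradients therefore equal $(1+O(\varepsilon^6))Q'\psi_i$, and

$$\psi_{i+1}=\big(1-Q'H+O(\varepsilon^6)\big)\psi_i=\big(\delta H+O(\varepsilon^6)\big)\psi_i\qquad(1\le i<p).$$

Hence $|\psi_i|\asymp\varepsilon^3\delta^{i-1}$. Every secant pair of this iteration has $y/s=Q'+O(\varepsilon^6)$. Whichever pair the rule uses, the new matrix is $1/Q'+O(\varepsilon^6)$. The final value of $w_1$ is $O(\varepsilon^4)$.

We end the group here and put

$$\rho_+=|\psi_p|\asymp\varepsilon^3\delta^{p-1}\asymp\rho^{\,6\cdot2^N+p-1}.$$

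Since $2^N\ge p$, we have $\varepsilon^4=o(\rho_+)$, so (3.3) holds with $\rho_+$. The distance from the group to the model solution is $\asymp\rho_+$. This completes the cycle.

Condition (a) holds for both groups. The values $Q$ converge and equal $1+O(\delta_1)$, so Lemma 3.1 gives a problem satisfying Assumption 2.2. A cycle takes $N+3$ iterations and multiplies $-\log\rho$ by $6\cdot2^N+p-1\le7\cdot2^N$, up to a bounded additive term. By (3.1), this proves (3.2). Also $H_k\to G^{-1}$.

For larger $n$ and $m$, add variables $u_2,\dots,u_\nu$ with terms $\frac12u_i^2$ in the objective, and variables $w_3,\dots,w_m$ with constraints $w_i=0$. Start them at zero and take $H_0=I$. By induction, all reduced gradients and null steps are multiples of the first coordinate vector, because the secant equation determines the first column of each new matrix. The run is therefore unchanged. Under (2.1) the other block of $H_k$ remains the identity. **QED**

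For the update (2.1), one outdated matrix can spoil $\nu$ iterations. Let $D=\operatorname{diag}(1,\dots,\nu)$, and let $\mathbf 1$ be the vector of ones.

**Lemma 3.3** *Given a symmetric matrix $E_1$ and a vector $r_{1,1}$, define, for $1\le k\le\nu$ and $1\le i<p$,*

$$r_{k,i+1}=E_kr_{k,i},\qquad E_{k+1}=T(E_k,z_k),\qquad r_{k+1,1}=E_{k+1}r_{k,p},$$

*with $z_k$ as in (2.8). If $\delta>0$, $\|E_1/\delta-D\|$ and $\|r_{1,1}-\mathbf 1\|$ are sufficiently small, then*

$$\|r_{k,i}\|\asymp\delta^{(k-1)p+i-1}\quad(1\le k\le\nu,\ 1\le i\le p),\qquad E_{\nu+1}=0.$$

**Proof** Put $X_k=E_k/\delta$, and divide each $r_{k,i}$ by the stated power of $\delta$. The scaled recurrence extends continuously to $\delta=0$ as long as the vectors are nonzero. At $\delta=0$, the vector $z_k$ is parallel to $r_{k,p-1}$ and $X_{k+1}=PX_kP$. It suffices to show that no vector vanishes when $\delta=0$, $X_1=D$ and $r_{1,1}=\mathbf 1$.

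We claim that $X_k$ is positive definite on a subspace $V_k$ of dimension $\nu-k+1$, that it vanishes on $V_k^\perp$, and that $r_{k,1}$ is a cyclic vector of $X_k|_{V_k}$. This holds for $k=1$.

If it holds for some $k<\nu$, then $z_k$ is also cyclic. In the Lanczos basis generated by $z_k$, the matrix $X_k|_{V_k}$ is unreduced tridiagonal. Its trailing block represents $X_{k+1}$ on $V_{k+1}=V_k\cap z_k^\perp$. This block is positive definite and has $PX_kz_k$ as a cyclic vector. Hence $r_{k+1,1}$, which is a nonzero multiple of $X_{k+1}PX_kz_k$, is cyclic too. This proves the claim, and with it the estimate of the norms.

Now let $\delta>0$. The vector $r_{k,p-1}$ lies in the range of $E_k$. For $k=1$ this holds because $E_1$ is nonsingular, and for $k>1$ because $p\ge2$. So $z_k$ lies in that range as well. By (2.7), the range of $E_{k+1}$ is contained in the part of the range of $E_k$ that is orthogonal to $z_k$. The rank therefore falls at each of the $\nu$ updates. **QED**

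**Theorem 3.4** *Let $m\ge1$, $\nu\ge2$ and $p\ge2$, and use the update (2.1). Each of the following occurs for some problem satisfying Assumption 2.2 and some run with $x_k\to x^*$ and $H_k\to G^{-1}$.*

*(i) The R-order is at most $(7\cdot2^N)^{1/(N+\nu+1)}$, where $N=\lceil\log_2(p\nu)\rceil$.*

*(ii) For a prescribed positive sequence $\eta_k\to0$, we have $e_{k+1}/e_k\ge\eta_k$ for infinitely many $k$.*

**Proof** Further constraints can be added as before, so let $m=1$ and $x=(u,w)\in\Re^\nu\times\Re$. The models are

$$f=\tfrac12(u-b)^TQ(u-b),\qquad c=w+w^2-\omega-\omega^2,$$

with solution $(b,\omega)$. Null steps change only $u$, and range steps are Newton steps in $w$. As $w$ stays near zero, the value $c_+$ after a range step satisfies

$$\tfrac12c^2\le c_+\le2c^2. \tag{3.4}$$

At the start $x_k$ of a cycle we require

$$H_k=Q^{-1},\qquad\|u-b\|=\rho>0,\qquad|c|\le\rho^{8/5}, \tag{3.5}$$

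and that the next radius is $\delta\asymp\rho$. Initially $Q=I$, $b=0$, $\omega=0$ and $w=0$. In each cycle we choose an integer $N$ with $2^N\ge p\nu$. Except where stated, the constants below do not depend on $N$.

*First group.* The point $x_{k,1}$ has $u=b$ and $|c|\le2\rho^{16/5}$. Starting at this point, replace $Q$ by $Q'=Q-\delta D$ and $c$ by $c-\delta^3$. The new constraint value has modulus between $\delta^3/2$ and $2\delta^3$.

The remaining null steps of this iteration vanish, and so do those of the next $N$ iterations. The matrix keeps the value $Q^{-1}$. We end the group there. By (3.4), the next radius $\varepsilon$ satisfies

$$0<\varepsilon\le(4\delta^3)^{2^N}\le\delta^{2p\nu}. \tag{3.6}$$

For fixed $N$ we also have $\varepsilon\asymp\delta^{3\cdot2^N}$.

*Second group.* Replace $b$ by $b-\varepsilon^2\mathbf 1$, and let the group consist of the next $\nu$ iterations. Its first point has $u$-error $\varepsilon^2\mathbf 1$ and $c=O(\varepsilon^2)$.

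Define $r$ and $E$ with $Q'$ in place of $G$. The model is quadratic in $u$ and uncoupled from $w$, so these quantities obey the recurrence of Lemma 3.3 exactly. Since $Q'=I+O(\delta_1)$, they start from

$$E=I-Q'^{1/2}Q^{-1}Q'^{1/2}=\delta\,(D+O(\delta_1)),\qquad r=\varepsilon^2(\mathbf 1+O(\delta_1)).$$

By that lemma, the $p\nu$ points of the group have $u$-errors of orders

$$\varepsilon^2,\ \varepsilon^2\delta,\ \dots,\ \varepsilon^2\delta^{p\nu-1}, \tag{3.7}$$

and the final matrix is $Q'^{-1}$.

Let $\rho_+$ be the last of these errors. Since $\nu\ge2$, the final constraint value is $O(\varepsilon^4)$. By (3.6), $\varepsilon^{5/2}=O(\delta\rho_+)$, so (3.5) holds with $\rho_+$. The next radius is $\asymp\rho_+$.

Both groups satisfy (a) and (b). Lemma 3.1 gives a problem satisfying Assumption 2.2, and $H_k\to G^{-1}$.

For (i), take $N=\lceil\log_2(p\nu)\rceil$ in every cycle. A cycle has $N+\nu+1$ iterations, and $\rho_+\asymp\rho^{\,6\cdot2^N+p\nu-1}$. The exponent is at most $7\cdot2^N$.

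For (ii), let $j$ be the index of the second iteration in the second group. By (3.1) and (3.7), $e_j=O(\varepsilon^2)$, while $e_{j+1}$ is at least a constant times $\varepsilon^2\delta^{2p-1}$. Thus $e_{j+1}/e_j\ge\delta^{2p}$. The number $\delta$ is fixed before $N$ is chosen, and $j>N$. We can therefore choose $N$ in each cycle so large that $\eta_j\le\delta^{2p}$. **QED**

Taking $\eta_k=1/(k+1)$ in (ii) gives a run of Q-order one, because $e_k=O(2^{-k})$ by Lemma 2.5. In this run $H_k\to G^{-1}$. So the conclusion $e_{k+1}=o(e_k)$ of Yuan's theorem cannot be strengthened to any rate, even for BFGS matrices that converge to the exact one, and further null steps do not help.

We can now combine the two sections.

**Theorem 3.5** *Let $n\ge3$, $1\le m<n$, $p\ge2$ and $0\le\phi\le1$. Let $R$ be the infimum of the R-orders of local runs of Algorithm 2.1 with the update (2.1), over all problems of this size that satisfy Assumption 2.2. Then*

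$$\frac1{\log_2R}=1+\theta\,\frac{\nu}{\log_2(p\nu)},$$

*where $\theta$ lies between two positive absolute constants. As $\nu\to\infty$, we have $\theta\to1$ uniformly in $m$, $p$ and $\phi$.*

**Proof** In Theorem 2.7 we have $q\ge p/5$ and $q=t^\nu(t-1)\le t^{\nu+1}\ln t$. Hence $(\nu+1)\ln t\ge W_0(p\nu/5)$, where $W_0$ is the inverse of $y\mapsto ye^y$ on $[0,\infty)$. By (2.12),

$$\theta\le\frac{\nu+1}{\nu}\cdot\frac{\ln(p\nu)}{W_0(p\nu/5)}.$$

Since $W_0(y)/\ln y\to1$ as $y\to\infty$, the right side is bounded, and it tends to 1 uniformly as $\nu\to\infty$.

If $\nu\ge2$, Theorem 3.4(i) gives

$$\frac1{\log_2R}\ge\frac{N+\nu+1}{N+\log_27}\ge1+\frac{\nu-\log_2(7/2)}{\log_2(14p\nu)}.$$

So $\theta$ is bounded away from zero, and it is at least $1-o(1)$ uniformly as $\nu\to\infty$.

If $\nu=1$, then $m\ge2$, and Theorem 3.2 gives

$$\frac1{\log_2R}\ge1+\frac{\log_2(8/7)}{\log_2(14p)}.$$

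Again $\theta$ is bounded away from zero. **QED**

Theorem 3.5 also tells us how to choose $p$. An iteration costs $p$ evaluations of first derivatives, so its worst-case efficiency is $(\ln R)/p$. For $p=2$ this is $(1+o(1))\ln\nu/(2\nu)$. For all $p\ge3$ it is at most $(1+o(1))\ln\nu/(3\nu)$. Thus, for large $\nu$, Yuan's choice of two null steps is the most efficient one among $p\ge2$. On the other hand, guaranteeing order $2-\eta$ for small $\eta$ requires $\log(p\nu)$ to be at least a constant times $\nu/\eta$.

Our examples have Lipschitz second derivatives, and we do not know whether the same bounds hold for analytic problems. They also use the facts that the matrix is fixed during an iteration and that it is left alone when the null steps vanish. A method that aims at R-order 2 for all $m$ must therefore go outside the secant rules considered here, for instance by probing the null space even when the reduced gradient is zero.
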